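# A Data-Based Policy for Constrained Linear Systems without Costs or Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-based policy of Rosolia, Zhang and Borrelli applies a convex combination of stored inputs, with weights chosen by the stored costs-to-go. We ask what can be guaranteed if the costs are erased and the stored state-input pairs are shuffled. We consider an unknown noise-free linear system with convex constraints, and $N$ pairs from arbitrary feasible trajectories that reach the origin within $T$ steps. We show that weights minimizing a quadratic or an entropic potential guarantee constraint satisfaction and convergence at rate $\cos(\pi/(T+1))$ on the whole convex hull of the stored states. For the entropic weights, the closed-loop cost is within a factor $O(T\log N)$ of the most expensive stored trajectory, simultaneously for all nonnegative convex stage costs that vanish at the origin. Among convex weights that reproduce the state and treat equal stored states equally, the rate is worst-case optimal. For $N\ge T^4$, so is the cost factor, up to $\log\log N$. We also give a necessary condition on the weights for uniform convergence, which excludes interpolation schemes. Finally, under a margin condition and on a smaller domain, randomly drawn pairs suffice, even if they contain no transition of the system.

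## I. Introduction

When a control task has been executed successfully several times, a feedback policy can be assembled from the recorded inputs. Existing schemes differ in what they must know besides the recorded state-input pairs.

A first group of methods uses costs or temporal order. Learning Model Predictive Control builds a convex safe set and a value function from past trajectories [2]. Rosolia, Zhang and Borrelli [1] removed the model from this scheme. Their policy writes the current state as the convex combination of stored states with the least average cost-to-go, and applies the same combination of stored inputs. For linear systems they prove safety, stability and a cost bound, with the interpolated cost-to-go as Lyapunov function. The nonparametric policies in [3], [4] also rely on stored costs. Direct data-driven design [5] uses observed transitions, and the controller in [6] interpolates time-aligned expert demonstrations.

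Behavior cloning uses none of this information: it regresses inputs on states, and its errors may compound in closed loop [7]. Stability has been enforced by adding constraints derived from a model [8]–[10], and sample bounds have been obtained under incremental stability [11]. Policies that combine stored actions without training are also studied in robotics [12], [13].

In this paper we ask whether the policy of [1] needs its cost labels. We keep the convex combination, but compute its weights from the unordered list of stored states alone. The stored trajectories may be suboptimal, and they may apply different inputs at the same state. For linear systems with convex constraints, we show that safety and exponential stability still hold on the convex safe set, provided that the weights are *spread out* rather than concentrated near the current state. We determine the best worst-case convergence rate of such weighting schemes exactly, and their best worst-case cost up to a factor $\log\log N$ when $N\ge T^4$. To our knowledge, no earlier cloning method guarantees both stability and constraint satisfaction without a model, costs, ordering, or assumptions on the demonstrator beyond feasibility and task completion.

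Several ingredients are known. Minimum-norm and maximum-entropy weights are used for covariate balancing [14], [15] and as barycentric coordinates [16]. Without inequality constraints, minimum-norm weights give least-squares cloning, whose stability follows from the classical argument for zero-padded least-squares models [17]. The constant $\cos(\pi/(T+1))$ is the numerical radius of a truncated shift [18]. With constraints the closed loop is nonlinear, and these spectral arguments no longer apply. Our entropy estimate starts from the Pythagorean inequality of Csiszár [19], used as in Ehrenfest coarse-graining [20].

Section II states the problem and Section III defines the policy. Section IV proves the guarantees and the lower bounds, and Section V gives two examples. The Appendix treats randomly drawn pairs.

## II. Problem Formulation

We consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X\subseteq\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^d, \tag{1}$$
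where $A$ and $B$ are unknown. The sets $\mathcal X$ and $\mathcal U$ are convex and contain the origin. The data come from $M$ executions of the task, and execution $j$ consists of the pairs $(x_k^j,u_k^j)$ for $0\le k<T_j$.

**Assumption 1.** Every execution satisfies (1) and ends at $x^j_{T_j}=0$. Moreover, $T_j\le T$ for some integer $T\ge2$.

We index the $N=\sum_jT_j$ samples by $p=(j,k)$ and denote them by $(x^p,u^p)$. They form the columns of $X\in\mathbb R^{n\times N}$ and $U\in\mathbb R^{d\times N}$. Throughout, $\|\cdot\|$ is the Euclidean norm and
$$\rho=\cos\frac{\pi}{T+1},\qquad\text{so that}\qquad 1-\rho\ge\frac{2}{(T+1)^2}.$$

**Remark 1.** The controller receives the $N$ pairs in an arbitrary order. The indices $(j,k)$ and the bound $T$ are used only in the analysis.

## III. Proposed Approach

We first describe a class of policies, and then select two of its members.

### A. Safe Set and Weight Rules

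Let $\Delta=\{\lambda\in\mathbb R^N:\lambda\ge0,\ \mathbf 1^\top\lambda\le1\}$, where any missing weight is understood to sit at the origin. The convex safe set of [1], [2] is $\mathcal{CS}=X\Delta$.

A *weight rule* for $X$ is a map $\lambda:\mathcal{CS}\to\Delta$ that satisfies $X\lambda(x)=x$ and gives equal weights to equal columns of $X$. The second property holds whenever the weights are a function of the stored states that does not depend on their order. The associated policy is
$$u_t=U\lambda_t,\qquad \lambda_t=\lambda(x_t). \tag{2}$$

### B. Cost-Free Policies

We select the weights by solving
$$\lambda(x)=\arg\min\Big\{\Phi(\lambda)=\sum_p\varphi(\lambda^p)\ :\ \lambda\in\Delta,\ X\lambda=x\Big\}. \tag{3}$$
The *quadratic rule* uses $\varphi(s)=s^2$. The *entropic rule* uses
$$\varphi(s)=(s+\varepsilon)\ln(1+s/\varepsilon)-s,\qquad \varepsilon=1/N.$$
In both cases $\Phi$ is strictly convex and symmetric, so (3) defines a weight rule. The optimality conditions give, respectively,
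$$\lambda^p=(\xi^\top x^p-b)_+\qquad\text{and}\qquad \lambda^p=\varepsilon\big(e^{\xi^\top x^p-b}-1\big)_+ \tag{4}$$
for some $\xi\in\mathbb R^n$ and $b\ge0$. Evaluating the policy therefore amounts to finding $n+1$ multipliers.

## IV. Properties

The analysis uses the shift matrix $S$, which the controller does not know. It is defined by
$$(Sv)^{(j,0)}=0,\qquad (Sv)^{(j,k+1)}=v^{(j,k)}\quad\text{for } k+1<T_j.$$
We have $S\Delta\subseteq\Delta$ and $\|Sv\|\le\|v\|$. By Assumption 1, $AX+BU=XS$.

### A. Guarantees

The first statement is the feasibility argument of [1], which does not depend on how the weights are chosen.

**Proposition 1.** *(Feasibility)* Let Assumption 1 hold and $x_0\in\mathcal{CS}$. For every weight rule, the closed loop (1), (2) satisfies $x_t\in\mathcal{CS}\subseteq\mathcal X$ and $u_t\in\mathcal U$ for all $t\ge0$.

*Proof.* If $x_t\in\mathcal{CS}$, then
$$x_{t+1}=(AX+BU)\lambda_t=XS\lambda_t,\qquad S\lambda_t\in\Delta. \tag{5}$$
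Hence $x_{t+1}\in\mathcal{CS}$. The constraints hold by convexity. ∎

By (5), $S\lambda_t$ is feasible for (3) at time $t+1$. The shift rearranges the weights and deletes some of them, so $\Phi(\lambda_t)$ cannot increase. It need not decrease at every step, however. To obtain a rate we consider all time steps together.

**Lemma 1.** Let $v_0,\dots,v_L\in\mathbb R^N$ with $L\ge1$. Then
$$\sum_{t=0}^{L-1}v_{t+1}^\top Sv_t\le\rho\sum_{t=0}^L\|v_t\|^2. \tag{6}$$
Suppose also that, for some $c_t>0$ and $\eta\ge0$,
$$c_t\|v_{t+1}\|^2\le v_{t+1}^\top Sv_t+\eta\|v_{t+1}\|\|v_t\|,\qquad 0\le t<L. \tag{7}$$
Then $\|v_L\|\le e\,(\rho+\eta)^L\,\|v_0\|\prod_{t<L}c_t^{-1}$.

*Proof.* Group the entries $v_t^{(j,k)}$ according to the pair $(j,t-k)$. Each group is a sequence $a_1,\dots,a_\ell$ with $\ell\le T$, and it contributes $\sum_i a_ia_{i+1}$ to the left side of (6). The adjacency matrix of a path with $\ell$ vertices has largest eigenvalue $2\cos(\pi/(\ell+1))$. The contribution is therefore at most $\rho\sum_ia_i^2$, which proves (6).

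Now assume (7). If some $v_t$ vanishes, so do all later vectors, and the claim holds. Otherwise let $\hat v_t=v_t/\|v_t\|$ and $g_t=\hat v_{t+1}^\top S\hat v_t+\eta$. By (7), $g_t\ge c_t\|v_{t+1}\|/\|v_t\|>0$. By (6), $\sum_{t<L}g_t\le(L+1)(\rho+\eta)$. The arithmetic-geometric mean inequality gives
$$\prod_{t<L}g_t\le(1+1/L)^L(\rho+\eta)^L\le e(\rho+\eta)^L.\qquad ∎$$

For the entropic rule we also need a dissipation estimate. Let $\nu\ge1$ be the smallest multiplicity of a column of $X$, and define
$$\kappa=2+\ln(1+N/\nu),\qquad \tau=\frac{\kappa}{1-\rho},\qquad \Phi_t=\Phi(\lambda_t),\qquad E_t=\Phi_t-\Phi_{t+1}.$$

**Lemma 2.** Let Assumption 1 hold and $x_0\in\mathcal{CS}$. For the entropic rule, $\Phi_0\le\kappa$, and for all $s\ge0$,
$$\|\lambda_{s+1}-S\lambda_s\|_1^2\le8E_s,\qquad \sum_{t\ge s}\Phi_t\le\tau\Phi_s,\qquad \Phi_s\le\tau\kappa\,(1-1/\tau)^s. \tag{8}$$

*Proof.* Let $\psi(s)=\sqrt{s+\varepsilon}-\sqrt\varepsilon$. For $a,b\ge0$ put $\alpha=a+\varepsilon$ and $\beta=b+\varepsilon$. Applying $\ln z\le z-1$ with $z=\sqrt{\beta/\alpha}$ gives
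$$\varphi(a)-\varphi(b)-\varphi'(b)(a-b)=\alpha\ln\frac\alpha\beta-\alpha+\beta\ge\big(\psi(a)-\psi(b)\big)^2. \tag{9}$$
Taking $b=0$ shows that $\varphi\ge\psi^2$.

For a reverse bound, let $z=\sqrt{1+s/\varepsilon}\ge1$. Then
$$(2+2\ln z)\,\psi(s)^2-\varphi(s)=\varepsilon\big[3z^2-4z+1-(4z-2)\ln z\big].$$
The bracket and its derivative vanish at $z=1$, and its second derivative is $6-4/z-2/z^2\ge0$. The bracket is thus nonnegative. Equal columns have equal weights, so $\lambda_t^p\le1/\nu$. Setting $v_t=\psi(\lambda_t)$ entrywise and using $\psi(s)^2\le s$, we obtain
$$\|v_t\|^2\le\Phi_t\le\kappa\|v_t\|^2\le\kappa. \tag{10}$$

Since $\psi(0)=0$, we have $\psi(S\lambda_t)=Sv_t$. Optimality of $\lambda_{t+1}$ and (5) give
$$\nabla\Phi(\lambda_{t+1})^\top(S\lambda_t-\lambda_{t+1})\ge0. \tag{11}$$
Together with (9), this yields $\Phi(S\lambda_t)-\Phi_{t+1}\ge\|Sv_t-v_{t+1}\|^2$. Applying $\varphi\ge\psi^2$ to the entries deleted by $S$ yields $\Phi_t-\Phi(S\lambda_t)\ge\|v_t\|^2-\|Sv_t\|^2\ge0$. Adding the two bounds, we get
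$$E_t\ge\|Sv_t-v_{t+1}\|^2\qquad\text{and}\qquad E_t\ge\|v_t\|^2+\|v_{t+1}\|^2-2v_{t+1}^\top Sv_t. \tag{12}$$

The vectors $\alpha=S\lambda_s+\varepsilon\mathbf 1$ and $\beta=\lambda_{s+1}+\varepsilon\mathbf 1$ each have sum at most $2$. By Cauchy–Schwarz and the first bound in (12),
$$\|\alpha-\beta\|_1^2\le\|\sqrt\alpha+\sqrt\beta\|^2\,\|\sqrt\alpha-\sqrt\beta\|^2\le8E_s.$$

Next, we sum the second bound in (12) over $s\le t<L$ and use (6) and (10):
$$2(1-\rho)\sum_{t=s}^L\|v_t\|^2\le\Phi_s-\Phi_L+\|v_s\|^2+\|v_L\|^2\le2\Phi_s.$$
With (10), this shows that $R_s=\sum_{t\ge s}\Phi_t\le\tau\Phi_s$. Finally, $R_{s+1}=R_s-\Phi_s\le(1-1/\tau)R_s$, while $\Phi_s\le R_s$ and $R_0\le\tau\kappa$. This proves the last inequality in (8). ∎

**Proposition 2.** *(Convergence)* Let Assumption 1 hold. For both the quadratic and the entropic rule there is a constant $C$, depending on the data, such that
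$$\|x_t\|\le C\rho^t\|x_0\|\qquad\text{for all }x_0\in\mathcal{CS}\text{ and } t\ge0.$$
For the quadratic rule we also have $\|\lambda_t\|\le e\rho^t\|\lambda_0\|$.

*Proof.* Inequality (11) holds for both rules. For the quadratic rule it reads $\|\lambda_{t+1}\|^2\le\lambda_{t+1}^\top S\lambda_t$, and Lemma 1 applies with $c_t=1$ and $\eta=0$.

For the entropic rule, $s/(1+Ns)\le\varepsilon\varphi'(s)\le s$. All weights are nonnegative, so (11) implies (7) for $v_t=\lambda_t$, with $\eta=0$ and $c_t^{-1}=1+N\|\lambda_{t+1}\|_\infty$. On $[0,1]$ we have $\varphi''\ge1/2$, hence $\varphi(s)\ge s^2/4$. By (8), the sum $\sum_t\|\lambda_t\|_\infty$ is bounded uniformly in $x_0$, and so is $\prod_tc_t^{-1}$. Lemma 1 gives $\|\lambda_t\|\le C_1\rho^t\|\lambda_0\|$.

Since $x_t=X\lambda_t$, it remains to bound $\|\lambda_0\|$ by a multiple of $\|x_0\|$. Write the polytope $\mathcal{CS}$ as $\{x:a_i^\top x\le b_i\}$, where $b_i\ge0$. Let $g$ be the largest of $0$ and the numbers $a_i^\top x_0/b_i$ with $b_i>0$. Then $g\le\min\{1,C_2\|x_0\|\}$ and $x_0\in g\,\mathcal{CS}$. Hence (3) has a feasible point $\lambda'$ with $\|\lambda'\|_1\le C_2\|x_0\|$. On $[0,1]$, each $\varphi$ lies between two positive multiples of $s^2$. Therefore $\Phi(\lambda_0)\le\Phi(\lambda')$ implies $\|\lambda_0\|\le C_3\|x_0\|$. ∎

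The policy does not depend on a stage cost, so its performance can be compared with the data under all costs of the following class at once.

**Assumption 2.** The stage cost $h(x,u)$ is convex and nonnegative, with $h(0,0)=0$.

We write $J(x_0)=\sum_{t\ge0}h(x_t,u_t)$ for the closed-loop cost and $\bar J=\max_j\sum_{k<T_j}h(x^j_k,u^j_k)$ for the largest stored cost.

**Proposition 3.** *(Cost)* Let Assumption 1 hold and $x_0\in\mathcal{CS}$. For the entropic rule and every $h$ satisfying Assumption 2,
$$J(x_0)\le5\,(T+1)\big(2+\ln(1+N)\big)\,\bar J.$$

*Proof.* Let $\mathbf J\in[0,\bar J]^N$ collect the costs-to-go of the samples. Their stage costs are the entries of $\mathbf J-S^\top\mathbf J$. By convexity and $h(0,0)=0$, we have $h(x_t,u_t)\le(\lambda_t-S\lambda_t)^\top\mathbf J$. Summing over $t\le L$ and dropping the term $-(S\lambda_L)^\top\mathbf J\le0$, we get from (8)
$$\sum_{t=0}^Lh(x_t,u_t)\le\lambda_0^\top\mathbf J+\sum_{t=0}^{L-1}(\lambda_{t+1}-S\lambda_t)^\top\mathbf J\le\bar J\Big(1+\sqrt8\sum_{t\ge0}\sqrt{E_t}\Big).$$
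Since $\Phi_t\to0$, we have $\sum_tE_t=\Phi_0$. Using the middle inequality of (8) twice,
$$\sum_{t\ge0}\frac{(t+1)(t+2)}2E_t=\sum_{s\ge0}\sum_{t\ge s}\Phi_t\le\tau^2\Phi_0.$$
We now apply Cauchy–Schwarz with the weights $2\tau^2+(t+1)^2$, as in the usual proof of Carlson's inequality:
$$\Big(\sum_t\sqrt{E_t}\Big)^2\le4\tau^2\Phi_0\sum_{i\ge1}\frac1{2\tau^2+i^2}\le\sqrt2\,\pi\,\tau\Phi_0\le\frac{\pi}{\sqrt2}\,\kappa^2(T+1)^2.$$
Hence $J(x_0)\le\big(1+4.25\,\kappa(T+1)\big)\bar J$. The claim follows because $\kappa(T+1)\ge6$ and $\kappa\le2+\ln(1+N)$. ∎

### B. Lower Bounds

For the cost that labels its data, the policy of [1] achieves $J(x_0)\le\bar J$. No weight rule can do so in general.

**Proposition 4.** *(Sharpness)*

(a) For every $T\ge2$ there are a scalar system and a single execution satisfying Assumption 1 for which every weight rule gives $x_t=\rho^tx_0$.

(b) For every even $T\ge2$ and every integer $q\ge1$ there are a system, data satisfying Assumption 1 with $N\le T^3q^{2q+2}$, a cost satisfying Assumption 2, and $x_0\in\mathcal{CS}$, for which every weight rule gives $J(x_0)\ge Tq\bar J/10>0$.

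*Proof.* (a) Let $\theta=\pi/(T+1)$, $A=\cos\theta$ and $B=\sin\theta$. Store the pairs $\big(\sin(k+1)\theta,\ \cos(k+1)\theta\big)$ for $0\le k<T$. They form a trajectory that ends at $\sin(T+1)\theta=0$. Samples $k$ and $T-1-k$ have equal states and opposite inputs. Every weight rule therefore applies $u_t=0$.

(b) Let $\ell=T/2$, $G=\ell q$ and $r=q^{2/\ell}$. Take the system $x_{t+1}=u_t$ on the space with standard basis $e_{i,l}$, where $0\le i\le G+1$ and $0\le l<\ell$. Define $F_0=1$ and $F_i=\lceil rF_{i-1}\rceil$, so that $F_i\le(i+1)r^i$. For $0\le i\le G$, store $F_i$ copies of the trajectory
$$e_{i,\ell-1}\to\dots\to e_{i,0}\to e_{i+1,0}\to\dots\to e_{i+1,\ell-1}\to0.$$
Then $N\le T(G+1)^2r^G\le T^3q^{2q+2}$. Let $h(x,u)=\sum_i|x_{i,0}|+\|x\|_1/T$, which gives $\bar J=3$.

A weight rule must divide each coordinate of $x$ equally among the copies of the corresponding basis vector. Starting from $x_0=e_{1,0}$, the state $x_t$ is thus the distribution of a Markov chain that moves to the successor of a uniformly chosen copy, and is killed at the origin.

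For $1\le i\le G$, the chain moves from $(i,l)$ to $l-1$ or to $l+1$, with odds $r_i=F_i/F_{i-1}\ge r$ in favor of $l-1$. Here $l=-1$ stands for $(i+1,0)$ and $l=\ell$ for the origin. By the gambler's ruin formula, the chain started at $(i,0)$ is killed before reaching $(i+1,0)$ with probability
$$\frac1{1+r_i+\dots+r_i^\ell}\le\frac1{(\ell+1)r^{\ell/2}}\le\frac1G.$$
It therefore visits $(i,0)$ with probability at least $(1-1/G)^{i-1}$. Summing over $1\le i\le G$ gives $J(x_0)\ge(1-1/e)G\ge Tq\bar J/10$. ∎

Suppose that up to $N\ge T^4$ samples are allowed. Taking the largest $q$ with $q^{2q+2}\le N^{1/4}$ gives a ratio of order $T\log N/\log\log N$; for odd $T$ we use $T-1$. Proposition 3 is thus optimal up to $\log\log N$ among bounds that do not depend on the state dimension.

### C. Necessity of Nonlocal Weights

The weights (4) grow along a direction $\xi$, instead of decaying with the distance from $x$. We show that some such structure is unavoidable. We call $\lambda\in\Delta$ *aligned* if there is $\xi\ne0$ such that, for all $p$ and $p'$,
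$$\xi^\top x^p>\xi^\top x^{p'}\ \Rightarrow\ \lambda^p\ge\lambda^{p'},\qquad\qquad \xi^\top x^p<0\ \Rightarrow\ \lambda^p=0.$$

The *$r$-fold replication* of $X$ repeats each column $r$ times. A weight rule for $X$ extends to it by giving each copy of $x^p$ the weight $\lambda^p/r$. Any rule that depends only on the empirical distribution of the stored states behaves in this way, and so do both rules in (3).

**Proposition 5.** *(Necessity)* Let $X$ have rank $n$. Let $\lambda(\cdot)$ be a weight rule for $X$ that is continuous at $x\in\mathcal{CS}\setminus\{0\}$, and suppose that $\lambda(x)$ is not aligned. Then there is $T$ with the following property. For all $\delta>0$ and $\bar t$, some replication of $X$ can be arranged into executions of $x_{t+1}=u_t$ that satisfy Assumption 1, such that the closed loop from $x_0=x$ obeys $\|x_t-x\|\le\delta$ for all $t\le\bar t$. If $X$ and $\lambda(x)$ are rational, then $x$ can be made an equilibrium.

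*Proof.* Write $\lambda=\lambda(x)\ne0$. Let $\mathcal D$ be the polytope of nonnegative $N\times N$ matrices whose row and column sums are at most one. The linear map $D\mapsto XD\lambda$ is onto $\mathbb R^n$, and it sends $I\in\mathcal D$ to $x$.

Suppose that $x$ lies on the boundary of the image of $\mathcal D$. Then some $\xi\ne0$ satisfies $\xi^\top XD\lambda\le\xi^\top X\lambda$ for all $D\in\mathcal D$. Taking for $D$ a transposition gives $(\lambda^p-\lambda^{p'})\,\xi^\top(x^p-x^{p'})\ge0$. Taking the identity with one diagonal entry deleted gives $\lambda^p\,\xi^\top x^p\ge0$. Hence $\lambda$ is aligned, a contradiction.

So $x$ is an interior point of the image, and $x=XD_0\lambda$ for some $D_0$ in the interior of $\mathcal D$. Fix $\beta\in(0,1)$ such that all row sums of $D_0$ are less than $1-\beta$. Let $D\in\mathcal D$ be any rational matrix with the same property, and let $r$ be a common denominator of its entries.

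Form a multigraph on the $N$ indices with $rD_{p'p}$ edges from $p$ to $p'$. Add edges from a source and to a sink until every index has in-degree and out-degree $r$. Each index receives at least $\beta r$ edges from the source. Decompose the edges into simple source-sink paths and simple cycles, and assign each cycle to one of its vertices. An index is assigned at most $r$ cycles, and it is the first index of at least $\beta r$ paths. All cycles can thus be absorbed by prepending at most $\lceil1/\beta\rceil$ of them to each path.

The resulting walks contain at most $T=N(1+\lceil1/\beta\rceil)$ indices each, and every index occurs $r$ times in total. Read them as state trajectories, with the sink as the origin and the next state as the input, and take $\mathcal X=\mathcal U=\mathcal{CS}$. The closed-loop map is then $y\mapsto XD\lambda(y)$.

Let $D\to D_0$. By continuity at $x$ and induction on $t$, each iterate of this map from $x$ tends to $x$, while $T$ stays fixed. If $X$ and $\lambda$ are rational, the equation $XD\lambda=x$ has rational solutions arbitrarily close to $D_0$. These make $x$ an equilibrium. ∎

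The rules in (3) cannot stall in this way, because $\kappa$, $\Phi$ in the entropic case, and the ratio $\|\lambda_t\|/\|\lambda_0\|$ are unchanged by replicating the weights. By contrast, weights with total mass one on a stored state in the interior of $\mathcal{CS}$ are never aligned, since that state would maximize $\xi^\top x$ over $\mathcal{CS}$. Proposition 5 therefore applies to every continuous interpolating rule, such as Delaunay interpolation, as soon as one nonzero stored state is interior.

## V. Examples

Both examples use the system $x_{t+1}=u_t$.

### A. Example I: Interpolation

Store the scalar trajectory $2\to3\to1\to0$. Piecewise linear interpolation of the inputs gives $x_{t+1}=7-2x_t$ on $[2,3]$, so $7/3$ is an equilibrium. On $[0,7/3]$ the quadratic rule selects $\lambda(x)=(x/14)\,[2,3,1]^\top$, which gives $x_{t+1}=(9/14)\,x_t$. This agrees with Proposition 2, since $9/14<\cos(\pi/4)$.

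### B. Example II: Comparison with Cost Labels

The policy of [1] has no convergence rate in terms of $T$, and no bound of the form in Proposition 3 for costs other than its own. To see this, fix $0<a<1$ and store the two trajectories
$$(1,\pm a^2)\to(1-a,\pm1)\to0.$$
Label them using $h=a^2|x_1|+|x_2|$. The second states have cost-to-go $c_2=1+a^2(1-a)$, and the first states have $c_1=c_2+2a^2$. Since $c_2>(1-a)c_1$, each label is at least $c_1x_1$, with equality only at the first states and at the origin.

At $(s,0)$ with $0<s\le1$, the linear program of [1] therefore puts weight $s/2$ on each first state. From $(1,0)$ its closed loop is $x_t=((1-a)^t,0)$, which is arbitrarily slow although $T=2$. Under the stage cost $\|x\|_\infty$, each stored trajectory costs $2$, whereas this closed loop costs $1/a$. On the same data, the entropic rule converges at rate $1/2$ and costs less than $110$ for every $a$.

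## VI. Conclusions

For noise-free linear systems with convex constraints, the unordered state-input pairs of successful executions determine a safe and exponentially stabilizing policy on the convex safe set. Within the class of weight rules, discarding costs and time stamps leads to the worst-case rate $\cos(\pi/(T+1))$ and to a worst-case cost factor that is linear in $T$ up to logarithms. The lower bounds do not cover controllers that use the stored inputs to choose the weights, or that identify the system online. The $\log\log N$ gap in the cost factor remains open.

## VII. Appendix

Here the controller receives only $m$ pairs, drawn independently and uniformly from the $N$ samples, and it runs the quadratic rule on them. The probability that two draws come from the same execution is at most $m^2T/(2N)$. For $N\gg m^2T$, the drawn pairs thus typically contain no transition.

Let $W(x)=N\|\lambda(x)\|^2$, where $\lambda$ is the quadratic rule of the full data, and let $W=+\infty$ outside $\mathcal{CS}$. Define $\Omega_K=\{x:W(x)\le K\}$ and $R=\max_p\|x^p\|$. The set $\Omega_K$ is compact and convex. It contains the origin and the mean of any $N/K$ or more samples.

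**Assumption 3.** The numbers $K,\sigma>0$ are such that every point within distance $\sigma$ of $\Omega_K$ belongs to $\Omega_{4K}$.

Such a $\sigma$ exists if the origin is interior to $\mathcal{CS}$ and each facet of $\mathcal{CS}$ contains fewer than $N/K$ samples. Indeed, on a facet the weights sum to one and are supported on that facet, so $W>K$ there. Hence $\Omega_K$ lies in the interior of $\mathcal{CS}$, where the convex function $W$ is continuous.

**Proposition 6.** *(Random pairs)* Let Assumptions 1 and 3 hold. Let $\delta\in(0,1)$ and $\gamma=(1-\rho)\sigma^2/(128KR^2)$. There is an absolute constant $C$ such that, if
$$m\ge C\gamma^{-2}\big(n\ln(1/\gamma)+\ln(1/\delta)\big),$$
then the following holds with probability at least $1-\delta$. For all $x_0\in\Omega_{K/16}$, the quadratic rule on the drawn pairs is feasible at all times, the constraints are satisfied, and
$$\|x_t\|\le4R\sqrt{W(x_0)}\,\Big(\frac{1+\rho}2\Big)^t.$$

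*Proof.* Let $\eta=(1-\rho)/8$. Since $\|x\|\le R\sqrt{W(x)}$, Assumption 3 gives $\sigma\le2R\sqrt K$, and so $\gamma\le1/32$. For $y=(\xi,b)$ with $b\ge0$, let $f_y(z)=(\xi^\top z-b)_+$, and let $w_y\in\mathbb R^N$ have entries $f_y(x^p)/\sqrt N$. We write $\hat{\mathbb E}$ for the average over the drawn pairs $(z,u)$, and $z^+=Az+Bu$.

*Duality.* Quadratic programming duality gives $W(x)=\sup_y\big[2(\xi^\top x-b)-\|w_y\|^2\big]$. By scaling $y$ we find that, for $a\ge0$,
$$W(x)\le a^2\iff\xi^\top x-b\le a\|w_y\|\quad\text{for all }y\text{ with }\xi^\top x>b. \tag{13}$$
The same holds for the sampled program, with $\hat{\mathbb E}f_y(z)^2$ in place of $\|w_y\|^2$. When that program is feasible, its weights are $f_y(z)/m$ for a multiplier $y$. Complementary slackness gives $\hat{\mathbb E}f_y(z)^2=\xi^\top x-b$. This number is positive if $x\ne0$, and we take $y=0$ if $x=0$.

*Concentration.* Since $f_{y'}(0)=0$, the expectation of $f_y(z)f_{y'}(z^+)$ is $w_{y'}^\top Sw_y$. For unit vectors $\xi,\xi'$ and $b,b'\in[0,R]$, this product and $f_y(z)^2$ take values in $[0,R^2]$. They are also $O(R^2)$-Lipschitz in $(\xi,b/R,\xi',b'/R)$. We apply Hoeffding's inequality on a net of size $(C'/\gamma)^{2n+2}$. The result extends to all $y,y'$ by homogeneity, because $f_y$ vanishes on $\mathcal{CS}$ when $b\ge R\|\xi\|$. Thus, with probability at least $1-\delta$, for all $y,y'$,
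$$\big|\hat{\mathbb E}f_y(z)^2-\|w_y\|^2\big|\le\gamma R^2\|\xi\|^2,\qquad \big|\hat{\mathbb E}[f_y(z)f_{y'}(z^+)]-w_{y'}^\top Sw_y\big|\le\gamma R^2\|\xi\|\|\xi'\|.$$
We work on this event. Call $y$ *regular* if $\sigma\|\xi\|\le4\sqrt K\|w_y\|$. For regular $y,y'$, the two errors are at most $\eta\|w_y\|^2$ and $\eta\|w_y\|\|w_{y'}\|$.

*Regularity.* Suppose that $x$ is within distance $\sigma/2$ of $\Omega_K$ and that $\xi^\top x>b$. Applying (13) at $x+\sigma\xi/(2\|\xi\|)\in\Omega_{4K}$ shows that $y$ is regular. In particular, for $x\in\Omega_K$, every $y$ with $\xi^\top x>b$ satisfies
$$(\xi^\top x-b)^2\le K\|w_y\|^2\le\frac K{1-\eta}\,\hat{\mathbb E}f_y(z)^2.$$
The sampled program is therefore feasible on $\Omega_K$, and its multiplier is regular.

*Induction.* Assume that $x_0,\dots,x_t\in\Omega_K$. Denote their multipliers by $y_s$, and let $w_s=w_{y_s}$. We have $x_{s+1}=\hat{\mathbb E}[f_{y_s}(z)z^+]$ and $\hat{\mathbb E}f_{y_s}(z)\le1$. Hence, for $s\le t$, $\alpha\in[0,1]$ and regular $y$,
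$$\alpha\,\xi^\top x_{s+1}-b\le\hat{\mathbb E}[f_{y_s}(z)f_y(z^+)]\le w_y^\top Sw_s+\eta\|w_y\|\|w_s\|. \tag{14}$$
For $s<t$, take $\alpha=1$ and $y=y_{s+1}$. The left side is then at least $(1-\eta)\|w_{s+1}\|^2$, so (7) holds with $c_s=1-\eta$. Similarly, (13) gives $(1-\eta)\|w_0\|\le\sqrt{W(x_0)}$. Since $(\rho+\eta)/(1-\eta)\le(1+\rho)/2$, Lemma 1 yields
$$\|w_t\|\le\frac e{1-\eta}\sqrt{W(x_0)}\,\Big(\frac{1+\rho}2\Big)^t. \tag{15}$$

As $W(x_0)\le K/16$ and $\eta\le1/8$, it follows that $(1+\eta)\|w_t\|\le\sqrt K$. By regularity, (14) and (13), every point $\alpha x_{t+1}$ within distance $\sigma/2$ of $\Omega_K$ belongs to $\Omega_K$. Starting from $\alpha=0$ and increasing $\alpha$ in small equal steps, we conclude that $x_{t+1}\in\Omega_K$. This completes the induction.

Finally, $\|x_t\|\le R\,\hat{\mathbb E}f_{y_t}(z)\le R\sqrt{1+\eta}\,\|w_t\|$, and (15) gives the stated bound. The constraints hold because $(x_t,u_t)$ is a convex combination of the drawn pairs and the origin. ∎
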